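# Large Deviations for Frequencies of Overlapping Words in a Uniform Random Text: Cramér's Formula and a Sharp Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text of independent uniform letters from an alphabet of size $q$ is read through $n$ overlapping windows of length $t$. We assume that $n/N\to\lambda\in(0,\infty)$, where $N=q^t$, and study sums of a fixed non-affine function, with bounded increments, of the $N$ word frequencies. Cramér's formula is proved for deviations of up to $c\sqrt N/t$ standard deviations, uniformly in $q$ and $t$. For fixed $q$ this order is exact. In at least one of the two tails, the logarithm of the probability changes from quadratic to linear at an explicit point of order $\sqrt N/t$, and for such a tail we find its asymptotics in the whole zone $o(\sqrt N)$. The multinomial model has no such transition. Applications to power divergence statistics and count statistics are given.

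**Key words and phrases.** Count statistics, cumulants, large deviations, missing words, overlapping serial tests, power divergence statistics.

**MSC (2020):** 60F10, 60C05, 62E20

## 1. Introduction

Let $X_1,X_2,\dots$ be independent letters, uniformly distributed on $\mathcal A=\{0,\dots,q-1\}$, $q\ge2$. Regard the $N=q^t$ words of length $t$ as cells, and the window $W_i=X_i\dots X_{i+t-1}$ as the cell of the $i$-th particle. Let $\eta_w$ be the number of $i\le n$ with $W_i=w$. We consider the statistics

$$R_N=\sum_{w\in\mathcal A^t}h(\eta_w).\tag{1.1}$$

They include the power divergence statistics (PDS) of Cressie and Read (1984), and the count statistics

$$\mu_r=\sum_wI\{\eta_w=r\},\qquad w_r=\sum_wI\{\eta_w\ge r\},\qquad C_n=\sum_w(\eta_w-1)_+ .\tag{1.2}$$

If the windows were disjoint, the frequencies would be multinomial. Suppose in that model that $n/N\to\lambda\in(0,\infty)$, that $h$ is not affine, and that $h$ has an exponential moment under the Poisson law. Then Cramér's formula holds for $x=o(\sqrt N)$ standard deviations; see Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2022, Theorem 2.1). In particular, the logarithm of the tail probability is equivalent to $-x^2/2$ as $x\to\infty$ in this zone.

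Mirakhmedov (2022) points to the serial tests of random number generators of L'Ecuyer et al (2002) as an application of these statistics. Those tests are also run with overlapping windows, as are the monkey tests of Marsaglia and Zaman (1993), and they are used at very small significance levels. With overlaps, however, the frequencies are no longer independent Poisson variables conditioned on their sum. This is the representation on which the multinomial theory rests.

The overlapping chi-square statistic goes back to Good (1953). Asymptotic normality for overlapping tuples was studied by Mikhailov (1991) and Tikhomirova (1993). Moments of count statistics were studied by Rukhin (2002), Rahmann and Rivals (2003) and, in the language of suffix trees, Gaither and Ward (2016). We know of no earlier result that determines how far into the tails the normal approximation extends.

We show that the overlapping model has a Cramér zone of its own, of order $\sqrt N/t$. For a fixed alphabet we also find the exact point at which Gaussian decay ends, and the decay that replaces it. For example, if $q$ is fixed and $n=N$, the number of missing words satisfies

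$$\log P\{\mu_0>N/e+y\}\sim-e\,y/t\qquad\text{for } N/t\ll y\ll N .$$

For disjoint windows this logarithm is of order $-y^2/N$.

Section 2 states the general results. They are applied to the PDS in Section 3 and to the statistics (1.2) in Section 4. Section 5 contains the proofs, and the Appendix lists the known assertions that we use.

We write $\lambda_n=n/N$ and $\Delta h(m)=h(m+1)-h(m)$. Further, $\xi_u$ is a Poisson variable with mean $u$, $\mathrm{Bin}(r,p)$ is a binomial variable, $\Phi$ is the standard normal distribution function, and $\mathcal C_j$ is the $j$-th cumulant. Positive constants $c,C$ may change from line to line.

## 2. General Results

Set

$$f(u)=Eh(\xi_u),\qquad A_N=Nf(\lambda_n),\qquad \sigma_N^2=N\sum_{j\ge2}\frac{q^{j-1}+1}{q^{j-1}-1}\,\frac{\lambda_n^j}{j!}\,f^{(j)}(\lambda_n)^2 .\tag{2.1}$$

The first fraction lies in $(1,3]$. Without it the sum equals $Var\,h(\xi_{\lambda_n})-\lambda_nf'(\lambda_n)^2$, the multinomial value. Hence $\sigma_N^2$ is of exact order $N$ if $h$ is fixed and not affine and $\lambda_n\to\lambda\in(0,\infty)$. We use the conditions

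$$|\Delta h(m)|\le1,\qquad m=0,1,\dots,\tag{2.2}$$

$$K^{-1}\le\lambda_n\le K.\tag{2.3}$$

**Theorem 2.1.** Under (2.2) and (2.3) there is $C=C(K)$ such that, for all $q\ge2$ and $t\ge1$,

$$|ER_N-A_N|\le Ct,\qquad \big|\sqrt{VarR_N}-\sigma_N\big|\le Ct,\tag{2.4}$$

$$|\mathcal C_j(R_N)|\le j!\,N\,(Ct)^{j-2},\qquad j\ge3.\tag{2.5}$$

Put $\Upsilon_n=\sqrt N/t$.

**Theorem 2.2.** Let $h$ be a fixed non-affine function satisfying (2.2). Let $n\to\infty$ and $\lambda_n\to\lambda\in(0,\infty)$, with $q$ and $t$ otherwise arbitrary. There is $c>0$ such that, uniformly in $0\le x\le c\Upsilon_n$,

$$P\{R_N>ER_N+x\sqrt{VarR_N}\}=(1-\Phi(x))\,e^{\mathcal M_n(x)}\Big(1+O\Big(\frac{1+x}{\Upsilon_n}\Big)\Big).\tag{2.6}$$

Here $\mathcal M_n$ is the Cramér series of the standardized statistic, and $|\mathcal M_n(x)|\le Cx^3/\Upsilon_n$. In the same zone,

$$P\{R_N>A_N+x\sigma_N\}=(1-\Phi(x))\exp\{O((1+x)^3/\Upsilon_n)\}.\tag{2.7}$$

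To describe what happens further out, set

$$g(u,u')=f(u)-f(u')-f'(u')(u-u'),\qquad \varphi(u,u')=u\log(u/u')-u+u',$$

$$\gamma=\inf\Big\{\frac{\varphi(u,\lambda)}{g(u,\lambda)}:\ u\ge0,\ g(u,\lambda)>0\Big\},\qquad x_n^*=\frac{\gamma\,\sigma_N}{t},\tag{2.8}$$

where $\inf\emptyset=\infty$. By (5.1) below, $\gamma>0$.

**Theorem 2.3.** Let the conditions of Theorem 2.2 hold with $q$ fixed. Let $x_n\to\infty$ and $x_n=o(\sqrt N)$.

(i) If $\gamma<\infty$, then

$$-\log P\{R_N>A_N+x_n\sigma_N\}\sim\begin{cases}x_n^2/2,&x_n\le x_n^*,\\ x_n^*x_n-(x_n^*)^2/2,&x_n>x_n^*.\end{cases}\tag{2.9}$$

(ii) If $\gamma=\infty$, the left side of (2.9) is equivalent to $x_n^2/2$ whenever $x_n=O(\Upsilon_n)$.

**Corollary 2.1.** In case (i), $\log P\{R_N>A_N+x_n\sigma_N\}\sim-x_n^2/2$ if and only if $\limsup x_n/x_n^*\le1$.

Lower tails are obtained by replacing $h$ with $-h$. Since $f$ is not affine, $\gamma$ is finite for at least one of $h$ and $-h$. Thus, for fixed $q$ and every such $h$, formula (2.7) cannot hold for both tails with a sequence of larger order than $\Upsilon_n$. For the same reason, $t$ in (2.5) cannot be replaced by $o(t)$.

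**Remark 2.1.** The constant $\gamma$ has a simple meaning. Multiply the frequency of a rare short pattern by $u/\lambda$. The mean frequency of each word containing the pattern moves from $\lambda$ to $u$, and $R_N$ gains $g(u,\lambda)$ per such word. One occurrence of the pattern lies in about $t$ windows, so the cost in logarithmic probability is only $\varphi(u,\lambda)/t$ per word. Theorem 2.3 shows that this mechanism, combined with a Gaussian fluctuation, is optimal.

**Remark 2.2.** Closing a text of $n$ letters into a circle changes $R_N$ by at most $2t$. So (2.7) and Theorem 2.3 also hold for cyclic frequencies. Beyond $c\Upsilon_n$ our results are logarithmic only. The case $\gamma=\infty$, $x_n/\Upsilon_n\to\infty$ is not settled here.

## 3. Application to the Power Divergence Statistics

For $d>-1$ the PDS is

$$CR_N(d)=\frac{2}{d(d+1)}\sum_w\big(\lambda_n^{-d}\eta_w^{1+d}-\eta_w\big),$$

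with the limit taken at $d=0$. It is an increasing affine function of the statistic $R_N^d$ given by (1.1) with

$$h_d(m)=\operatorname{sgn}(d)\,m^{1+d}\quad(d\ne0),\qquad h_0(m)=m\log m.$$

Define $A_N$ and $\sigma_N$ by (2.1) with $h=h_d$.

**Theorem 3.1.** Let $\lambda_n\to\lambda\in(0,\infty)$.

(i) If $-1<d<0$, then (2.6) and (2.7) hold for $R_N^d$. Moreover $\gamma<\infty$, and for fixed $q$ relation (2.9) holds for all $x_n\to\infty$, $x_n=o(\sqrt N)$.

(ii) If $d\ge0$, there is $C$ such that

$$P\{R_N^d>A_N+x\sigma_N\}=(1-\Phi(x))(1+o(1))$$

uniformly in $0\le x\le\min(N^{1/6},N^{1/(2+4d)})/\log^CN$.

Part (i) covers the Freeman–Tukey statistic ($d=-1/2$). Part (ii) covers the log-likelihood ratio and chi-square statistics ($d=0,1$). For $d>0$ its zone agrees, up to a power of $\log N$, with the multinomial zone in Mirakhmedov (2022, Theorem 3.1).

## 4. Application to the Count Statistics

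For fixed $r$, the kernels of $\mu_r$ ($r\ge0$), $w_r$ ($r\ge1$) and $C_n$ are not affine and satisfy (2.2). So Theorems 2.1–2.3 apply to them. We write out the case of $\mu_0$, which also covers $w_1=N-\mu_0$ and $C_n=n-N+\mu_0$. Here $f(u)=e^{-u}$, and

$$\sigma_N^2=Ne^{-2\lambda_n}\sum_{j\ge2}\frac{q^{j-1}+1}{q^{j-1}-1}\frac{\lambda_n^j}{j!},\qquad \gamma=\inf_{u\ge0,\,u\ne\lambda}\frac{u\log(u/\lambda)-u+\lambda}{e^{-u}-e^{-\lambda}(1-u+\lambda)}.\tag{4.1}$$

**Corollary 4.1.** Let $\lambda_n\to\lambda\in(0,\infty)$.

(i) For $0\le x_n=o((N/t^2)^{1/6})$, each of the probabilities $P\{\pm(\mu_0-Ne^{-\lambda_n})>x_n\sigma_N\}$ is equivalent to $1-\Phi(x_n)$.

(ii) For fixed $q$ and $x_n\to\infty$, $x_n=o(\sqrt N)$, the upper tail of $\mu_0$ satisfies (2.9) with the constants (4.1).

Since $e^{-u}\le1/(eu)$, comparison of second derivatives in (4.1) gives $\gamma\ge e$. If $\lambda=1$, letting $u\to1$ gives $\gamma=e$. This is the example of Section 1.

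## 5. Proofs

We may assume $h(0)=0$. Let $\eta_w(i)$ be the frequency of $w$ among $W_1,\dots,W_i$, equal to zero for $i\le0$. Let $\mathcal F_i=\sigma(X_1,\dots,X_{i+t-1})$. Then $W_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-t}$. In expressions such as $Eh(\eta_w(i)+\mathrm{Bin}(r,p))$, only the auxiliary variable is averaged.

By (2.2), $|f'|\le1$ and $|f''|\le2$. With $y=|u-u'|$ we have $\varphi(u,u')\ge y^2/(2(u'+y))$. Hence

$$|g(u,u')|\le2\min(y,y^2)\le4(1+u')\varphi(u,u').\tag{5.1}$$

The proofs rest on two propositions. Proposition 5.1 shows that the moment generating function has no zeros in a disc of radius $c/t$. Proposition 5.2 bounds it on the real axis.

### 5.1. Absence of zeros

The use of norms whose weight decreases along the induction follows an idea of Brydges and Kennedy (1987).

**Proposition 5.1.** Under (2.2) and (2.3), $Ee^{\theta R_N}\ne0$ for all complex $\theta$ with $|\theta|\le c(K)/t$.

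**Proof.** Divide the letters into consecutive blocks $B_1,B_2,\dots$ of length $t$. Put $m=\lceil n/(2t)\rceil$ and $\kappa=t/N$, so that $m\kappa\le K$. Let $Y_j$ be the frequency vector of the windows $W_i$ with $(j-1)t<i\le\min(jt,n)$. It is a function of $(B_j,B_{j+1})$, and

$$\sum_wY_j(w)\le t,\qquad EY_j(w)\le\kappa.$$

*An algebra.* Consider families $U=(U_S)$ indexed by sets $S$ of cells, where $U_S$ is a bounded complex function of $(\eta_w)_{w\in S}$. Multiply them by the rule $(UV)_S=\sum_{S'\cup S''=S}U_{S'}V_{S''}$. Evaluation, $U(\eta)=\sum_SU_S(\eta)$, is then a homomorphism. For $a\ge0$ set

$$|U|_a=\sum_Se^{a|S|}\|U_S\|_\infty,\qquad |U|_{a,w}=\sum_{S\ni w}e^{a|S|}\|U_S\|_\infty.$$

This is a commutative Banach algebra, with

$$|UV|_a\le|U|_a|V|_a,\qquad|UV|_{a,w}\le|U|_{a,w}|V|_a+|U|_a|V|_{a,w}.\tag{5.2}$$

For a frequency vector $y$, put $U^y_S=U_S(\cdot+y)$ and $\nabla_yU=U^y-U$. Then

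$$\|(\nabla_yU)_S\|_\infty\le2\|U_S\|_\infty\min\Big(1,\sum_{w\in S}y(w)\Big).\tag{5.3}$$

Let $H(\eta)=\sum_wh(\eta_w)$. We regard $\nabla_yH$ as a family on singletons. Its component at $\{w\}$ is bounded by $y(w)$.

*The induction.* Put $\vartheta=|\theta|e^{48K}$ and assume that $t\vartheta$ is small in terms of $K$. We claim that, for $i=0,\dots,m$, $j=2(m-i)+1$ and $a=48\kappa(m-i)$,

$$E\big(e^{\theta H(\eta+Y_j+\dots+Y_{2m})}\mid B_j\big)=\exp\{\theta H(\eta)+U(\eta)+T(\eta)\}\quad\text{for all }\eta,\tag{5.4}$$

where $U$ is non-random, $T$ is a function of $B_j$, and

$$|T|_a\le1/400,\qquad|U|_{a,w}+4E|T|_{a,w}\le24\,i\kappa\vartheta\quad\text{for all }w.\tag{5.5}$$

For $i=0$ take $U=T=0$. Suppose that $U,T,a$ correspond to the block $B_{j+2}$. Write $E'=E(\cdot\mid B_j)$, $b=a-48\kappa$, $Y=Y_j+Y_{j+1}$, and

$$T_0=T^{Y_{j+1}},\qquad F=\theta\nabla_YH+\nabla_YU+\nabla_{Y_j}T_0.$$

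The left side of (5.4) equals $e^{\theta H(\eta)+U(\eta)}E'e^{T_0(\eta)+F(\eta)}$.

Two independence properties are essential. First, $T_0$ is independent of $B_j$. Second, the components of $T_0$ are bounded by the numbers $\|T_S\|_\infty$, which are independent of $(B_j,Y_j)$.

By (5.3) and (5.5), the first two terms of $F$ have $|\cdot|_b$-norm at most $Ct\vartheta$. The third has norm at most $2/400$, and

$$E'|\nabla_{Y_j}T_0|_b\le2\sum_wE'Y_j(w)\,E|T|_{a,w}\le Ct\vartheta.$$

Therefore

$$|T_0|_b+|F|_b\le0.01,\qquad E'|F|_b\le Ct\vartheta.\tag{5.6}$$

Using (5.3) again, together with $48\kappa|S|e^{b|S|}\le e^{a|S|}-e^{b|S|}$, we get

$$\begin{aligned}E|F|_{b,w}&\le2\kappa\vartheta+\sum_{S\ni w}|S|e^{b|S|}\big(4\kappa\|U_S\|_\infty+2\kappa E\|T_S\|_\infty\big)\\&\le2\kappa\vartheta+\tfrac1{12}\big(|U|_{a,w}-|U|_{b,w}\big)+\tfrac1{24}E|T|_{a,w}.\end{aligned}\tag{5.7}$$

Define by power series

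$$U'=U+\log Ee^{T_0},\qquad T'=\log E'e^{T_0+F}-\log Ee^{T_0}.$$

These families satisfy (5.4) for $B_j$. With $T_y=T_0+yF$ and $Z_y=e^{T_y}(E'e^{T_y})^{-1}$, we have $T'=\int_0^1E'(FZ_y)\,dy$. Applying (5.2) and (5.6) to the power series gives

$$|Z_y|_b\le2,\qquad|Z_y|_{b,w}\le2|T_y|_{b,w}+2E'|T_y|_{b,w},\qquad|\log Ee^{T_0}|_{b,w}\le2E|T|_{a,w}.$$

Hence $|T'|_b\le Ct\vartheta\le1/400$ and $E|T'|_{b,w}\le3E|F|_{b,w}+0.04E|T|_{a,w}$. By (5.7),

$$\begin{aligned}|U'|_{b,w}+4E|T'|_{b,w}&\le|U|_{b,w}+3E|T|_{a,w}+12E|F|_{b,w}\\&\le|U|_{a,w}+4E|T|_{a,w}+24\kappa\vartheta.\end{aligned}$$

This completes the induction. At $i=m$ we obtain $Ee^{\theta R_N}=e^{U(0)}Ee^{T(0)}$. This is not zero, because $|T(0)|\le1/400$. ∎

### 5.2. The mean and the variance

A system of $m$ equalities between independent uniform letters has probability $q^{-m}$ if its graph has no cycle. In particular,

$$P\{W_i=W_j\}=1/N,\qquad i\ne j.\tag{5.8}$$

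**Lemma 5.1.** Let $1\le i\le n$, and let the random words $w,w'$ be jointly independent of $\mathcal F_{i-t}$. Consider the law of $(\eta_w(i-t),\eta_{w'}(i-t))$.

(a) Let $(w,w')$ be distributed as $(W_1,W_{1+p})$, $0\le p<t$. Then this law is within total variation distance $Ct/N$ of the law of $(\xi+\xi',\xi+\xi'')$. The summands are independent Poisson variables with $E\xi=q^{-p}i/N$ and $E\xi'=E\xi''=(1-q^{-p})i/N$.

(b) Let $w=vz$ and $w'=vz'$, where $v\in\mathcal A^{t-k}$ and $z,z'\in\mathcal A^k$ are independent and uniform, $1\le k\le t$. Then this law is within $C(t/N+q^{-k})$ of the law of two independent copies of $\xi_{i/N}$.

**Proof.** We may take $(w,w')$ independent of the whole text. In case (b) put $p=0$. For $1\le j\le i-t-p$ let $E_j=\{W_j=w\}$ and $E_j'=\{W_{j+p}=w'\}$. The omitted boundary terms cost $O(t/N)$.

For $j\ne j'$, the intersection of $E_j$ or $E_j'$ with $E_{j'}$ or $E_{j'}'$ has probability $N^{-2}$. In case (a), its graph is a union of two matchings between the text and the string carrying $w,w'$. The matchings have different offsets, so there is no cycle. In case (b) the same argument applies to two occurrences of one word. For $E_j\cap E'_{j'}$, apply it to $v$ and multiply by $q^{-2k}$.

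Given $(w,w')$, apply Assertion 2 to the events $E_j\cap E_j'$, $E_j\setminus E_j'$ and $E_j'\setminus E_j$, with neighbourhoods $|j-j'|<2t$. The expected error is at most $Cnt/N^2$. The conditional probability of $E_j\cap E'_j$ is $q^{-p}/N$ in case (a). In case (b) it is zero unless $z=z'$. The lemma follows. ∎

Set

$$\psi_i(m)=E\Delta h(m+\xi_{(n-i)/N}),\qquad \Gamma(y)=\sum_{j\ge1}\frac{y^j}{j!}f^{(j+1)}(\lambda_n)^2,\quad0\le y\le\lambda_n.$$

Then $E\psi_i(\xi_{i/N})=f'(\lambda_n)$. By Assertion 3, $\Gamma(y)$ is the variance of the function $m\mapsto E\Delta h(m+\xi_{\lambda_n-y})$ evaluated at $\xi_y$. So $\Gamma$ is non-decreasing and at most 1. Conditioning on $\xi$ in Lemma 5.1(a) gives

$$\operatorname{cov}\big(\psi_i(\xi+\xi'),\psi_i(\xi+\xi'')\big)=\Gamma(q^{-p}i/N).\tag{5.9}$$

Termwise integration gives

$$N\sum_{p\in\mathbb Z}\int_0^{\lambda_n}\Gamma(q^{-|p|}u)\,du=\sigma_N^2.\tag{5.10}$$

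The terms with $|p|\ge m$ contribute $O(Nq^{-m})$ to (5.10).

**Proof of (2.4).** Let $\Psi_i=\sum_wEh(\eta_w(i)+\mathrm{Bin}(n-i,1/N))$. Then $\Psi_n=R_N$. By Assertion 3, $\Psi_0=A_N+O(1)$ and

$$\Psi_i-\Psi_{i-1}=\psi_i(\eta_{W_i}(i-1))-\frac1N\sum_w\psi_i(\eta_w(i-1))+O(1/N).$$

Put $\bar\psi_i=N^{-1}\sum_w\psi_i(\eta_w(i-t))$ and $\varsigma_i=\psi_i(\eta_{W_i}(i-t))-\bar\psi_i$. Let $J$ count the $i\le n$ for which $W_i$ equals one of the preceding $t-1$ windows. Then

$$R_N=A_N+\sum_i\varsigma_i+O(t+J).$$

By (5.8), $EJ\le Ct$. The indicators in $J$ are independent at distances of at least $2t$, so $EJ^2\le Ct^2$.

We have $E(\varsigma_i\mid\mathcal F_{i-t})=0$. This gives the bound for the mean, and shows that $E\varsigma_i\varsigma_{i+p}=0$ for $p\ge t$.

For $0\le p<t$, replace $\varsigma_{i+p}$ by $\psi_i(\eta_{W_{i+p}}(i-t))-\bar\psi_i$. By (5.8) the error in $L^1$ is $O(t/N)$. Lemma 5.1(b) with $k=t$ gives $E\bar\psi_i^2=f'(\lambda_n)^2+O(t/N)$. Hence, by Lemma 5.1(a) and (5.9),

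$$E\varsigma_i\varsigma_{i+p}=\Gamma(q^{-p}i/N)+O(t/N).$$

Summing and using (5.10), we obtain $E(\sum\varsigma_i)^2=\sigma_N^2+O(t^2)$. The triangle inequality in $L^2$ completes the proof. ∎

### 5.3. Martingale approximation

In Subsections 5.3 and 5.4, $t\to\infty$. All estimates are uniform in $q,n,h$ subject to (2.2) and (2.3). Set

$$k=\lceil\log^2t\rceil,\quad s=t-k,\quad M=q^k,\quad\ell=N/t^2,\quad\delta=t^{-1/10},\quad\theta=\beta/t,$$

where $\beta$ is a fixed real number. The quantities $2^{-k}$, $1/M$ and $M^2/N$ decrease faster than any power of $t$. Call an event *negligible* if its probability is $O(e^{-\ell\sqrt t})$. For $\zeta=(\zeta_1,\dots,\zeta_n)$ put

$$Q(\zeta)=\sum_{|i-j|<k}\zeta_i\zeta_j.$$

**Lemma 5.2.** Under some law of the letters, let $\zeta_i$ be $\mathcal F_i$-measurable, with $|\zeta_i|\le4$ and $E(\zeta_i\mid\mathcal F_{i-k})=0$. Put $S=\sum\zeta_i$.

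(i) For all real $y$, $Ee^{yS}\le e^{8kny^2}$.

(ii) There are martingale differences $D_j$, $|D_j|\le8k$, such that $\mathcal E=\prod_j(1+\theta D_j)$ satisfies $0<\mathcal E\le e^{\theta S}$. Outside a negligible event,

$$e^{\theta S}=\mathcal E\exp\{\theta^2Q(\zeta)/2+o(\ell)\}.$$

(iii) For $b\ge0$, $E(e^{\theta S};Q(\zeta)\le b)\le\exp\{\theta^2b/2+o(\ell)\}$.

**Proof.** Within each residue class modulo $k$, the $\zeta_i$ are martingale differences. Hölder's inequality and Assertion 4 give (i).

Let $d_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$ and $D_j=d_jS$ for $2-k\le j\le n$. Since $d_j\zeta_i=0$ unless $i-k<j\le i$, we have $S=\sum D_j$ and $|D_j|\le8k$. Moreover,

$$Q(\zeta)-\sum_jD_j^2=\sum_{|i-i'|<k}\Big(\zeta_i\zeta_{i'}-\sum_jd_j\zeta_i\,d_j\zeta_{i'}\Big).$$

Group the terms by $m=\max(i,i')$. Each group is $\mathcal F_m$-measurable and bounded by $Ck^2$. It has zero mean given $\mathcal F_{m-k}$, by orthogonality of martingale differences. By (i), the whole sum exceeds $N/k$ in modulus with probability at most $2e^{-cN/k^7}$, which is negligible. Also

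$$\log\mathcal E=\theta S-\frac{\theta^2}2\sum_jD_j^2+O(Nk^3/t^3).$$

This proves (ii).

For (iii), use $E\mathcal E=1$. The negligible event contributes at most 1, by (i) and the Cauchy–Schwarz inequality. ∎

From now on $v\in\mathcal A^s$ and $z\in\mathcal A^k$. Write $W_i=V_iZ_i$ accordingly, and put $j_v(i)=\sum_z\eta_{vz}(i)$. Call $v$ *periodic* if it has a period less than $k$. There are at most $M$ periodic words.

A *plan* $\omega=(r,\pi)$ consists of integers $r_v\ge0$ and distributions $\pi(\cdot|v)$ on $\mathcal A^k$. If $V_i=v$ is not periodic and $j_v(i)\le r_v$, put

$$a_i(z)=E\Delta h\big(\eta_{vz}(i-1)+\mathrm{Bin}(r_v-j_v(i),\pi(z|v))\big),\qquad\zeta_i^\omega=a_i(Z_i)-\sum_z\pi(z|v)a_i(z).$$

Otherwise put $\zeta_i^\omega=0$. Let $S^\omega=\sum_i\zeta_i^\omega$. In the first case, $\zeta_i^\omega$ is exactly the increment at time $i$ of

$$\sum_zEh\big(\eta_{vz}(i)+\mathrm{Bin}(r_v-j_v(i),\pi(z|v))\big).\tag{5.11}$$

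Occurrences of a non-periodic $v$ start at least $k$ places apart. So $V_i$, $j_v(i)$ and $a_i(\cdot)$ are $\mathcal F_{i-k}$-measurable. Consequently Lemma 5.2 applies to $\zeta^\omega$ under any law for which $Z_i$, given $\mathcal F_{i-k}$, has distribution $\pi(\cdot|V_i)$.

Put $u_{vz}=r_v\pi(z|v)$. Call the plan *flat* if $\sum_{v,z}|u_{vz}-\lambda_n|\le\delta^3N$.

**Lemma 5.3.** There is an event $\Omega$, whose complement is negligible under $P$, on which

$$Q(\zeta^\omega)=\sigma_N^2+o(N),\qquad Q(\zeta^\omega-\zeta^{\omega'})=o(N)$$

uniformly over all flat plans $\omega,\omega'$.

**Proof.** Define $\chi_i=\psi_i(\min(\eta_{W_i}(i-1),k))-f'(\lambda_n)$ and

$$e_i=\min\Big\{1,\ \Big|\frac{j_{V_i}(i-1)}M-\frac iN\Big|+\Big|\frac1M\sum_z\psi_i(\eta_{V_iz}(i-1))-f'(\lambda_n)\Big|\Big\}+I\{\eta_{W_i}(i-1)\ge k\}.$$

*Expectations.* By (5.8), (5.9) and Lemma 5.1(a),

$$E\chi_i\chi_{i+p}=\Gamma(q^{-p}i/N)+O(t/N+2^{-k}),\qquad0\le p<k.$$

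Thus $EQ(\chi)=\sigma_N^2+o(N)$ by (5.10).

The indicator in $e_i$ has mean $O(t/N+2^{-k})$. Replacing $i-1$ by $i-t$ changes the minimum by $O(t/M)$ and makes $V_i$ independent of the counts. The events $\{V_j=V_i\}$, $j\le i-t$, are pairwise independent. So the first modulus then has mean $O(M^{-1/2}+t/N)$. The second has mean square $O(t/N+1/M)$, by Lemma 5.1(b). Hence $Ee_i=o(\delta^2)$.

*Concentration.* Regard these quantities as functions of an arbitrary sequence $W_1,\dots,W_n$, and change one of its terms. At most $2k+1$ of the $\chi_i$ change, so $Q(\chi)$ changes by $O(k^2)$.

Apart from the changed index, at most two indicators in the $e_i$ change. The minimum in $e_i$ changes by $O(1/M)$, and only if $V_i$ is the old or the new prefix. It equals 1, both before and after the change, once $j_{V_i}(i-1)\ge(\lambda_n+1)M+1$. Therefore $\sum e_i$ changes by $O(1)$.

A block of $t$ letters affects at most $2t$ windows, and there are $O(N/t)$ blocks. By Assertion 4, the event

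$$\Omega=\Big\{|Q(\chi)-EQ(\chi)|\le\delta N,\ \ \sum_ie_i\le\delta^2N\Big\}$$

fails with probability at most $Ce^{-c\delta^4N/t}$. This is negligible.

*Comparison.* Let $\omega$ be flat. Call $vz$ *regular* if $v$ is not periodic, $\sum_{z'}|u_{vz'}-\lambda_n|\le\delta^2M$, and $|u_{vz}-\lambda_n|\le\delta$. At most $3\delta N$ words are not regular.

On $\Omega$, discard the indices $i$ for which $e_i>\delta$, or $i>n-3\delta N$, or $W_i$ is not regular. Each word occurs at most $k$ times among the indices with $e_i\le\delta$. So at most $Ck\delta N$ indices are discarded.

For a remaining index $i$ and $v=V_i$ we have

$$|r_v/M-\lambda_n|\le\delta^2,\qquad|j_v(i)/M-i/N|\le2\delta,\qquad\sum_z|\pi(z|v)-1/M|\le C\delta^2.$$

In particular $j_v(i)\le r_v$. If $vz$ is regular, then $\pi(z|v)\le C/M$ and $(r_v-j_v(i))\pi(z|v)=(n-i)/N+O(\delta)$. By Assertion 3,

$$a_i(z)=\psi_i(\eta_{vz}(i-1))+O(\delta).$$

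This holds for $z=Z_i$, and for all but at most $\delta M$ values of $z$. Since $e_i\le\delta$, it follows that $\zeta_i^\omega=\chi_i+O(\delta)$.

Thus $\sum_i|\zeta_i^\omega-\chi_i|\le Ck\delta N$. Since $k^2\delta\to0$, both claims follow. ∎

### 5.4. Separating the frequencies of shorter words

We use the method of Markov types; see Csiszár (1998). Put $n'=n+t-1$ and close $X_1\dots X_{n'}$ into a circle. Let $\tau_v$ be the number of occurrences of $v\in\mathcal A^s$ on the circle, and call $\tau=(\tau_v)$ the *type* of the text. Then $\tau_v\ge j_v(n)$ and $\sum_v(\tau_v-j_v(n))=t-1$. The number of types is at most

$$(n'+1)^{N/M}=e^{o(\ell)}.\tag{5.12}$$

Let $P_\tau$ be the law of the stationary Markov chain of order $s-1$ whose $s$-dimensional distribution is $\tau/n'$. Let $\pi_\tau(\cdot|v)$ be its law of the $k$ letters following $v$, taken uniform if $\tau_v=0$. We use two plans,

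$$\omega_\tau=(\tau,\pi_\tau),\qquad\bar\omega_\tau=(\tau,\text{uniform}),$$

and write $u_v=\tau_v/M$ and $u_{vz}=\tau_v\pi_\tau(z|v)$.

Let $\mathcal D_j$ be the Kullback–Leibler divergence of the $j$-dimensional distribution of $P_\tau$ from the uniform one. Put $L=n'(\mathcal D_s-\mathcal D_{s-1})$. Conditioning reduces entropy, so the differences $\mathcal D_j-\mathcal D_{j-1}\ge0$ are non-decreasing. They are constant for $j\ge s$. Hence

$$n'\mathcal D_t\le tL,\qquad\sum_{v,z}\varphi(u_{vz},u_v)=kL,\tag{5.13}$$

$$M\sum_v\varphi(u_v,\lambda_n)=n'\mathcal D_s+\varphi(n',n)\le tL+1.\tag{5.14}$$

Pinsker's inequality gives $\sum|u_{vz}-\lambda_n|\le\sqrt{2n'tL}+t$. The same bound holds with $u_v$ in place of $u_{vz}$, by the triangle inequality. So both plans are flat if $L\le k^2\ell$.

For a text $\mathbf x$ of type $\tau$, the product of the transition probabilities around the circle is $q^{-n'}e^L$. Its initial word has probability at least $1/n'$. Therefore

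$$P(\mathbf x)\le n'e^{-L}P_\tau(\mathbf x).\tag{5.15}$$

Finally put $G=R_N-M\sum_vf(u_v)$, so that

$$R_N-A_N=G+M\sum_vg(u_v,\lambda_n)+O(t).\tag{5.16}$$

**Lemma 5.4.** Uniformly over texts of type $\tau$, we have $G=S^\omega+o(tL+N/t)$ both for $\omega=\omega_\tau$ and for $\omega=\bar\omega_\tau$.

**Proof.** Call $v$ exceptional if it is periodic or $u_v>k$. By (5.14), the sum of $\tau_v$ over exceptional $v$ is at most

$$C(tL+1)/\log k+kM^2=o(tL+N/t).$$

A periodic $v$ contributes at most $2\tau_v$ to $|G|$. For the other $v$, the expression (5.11) starts at $\sum_zEh(\mathrm{Bin}(\tau_v,\pi(z|v)))$. It ends within $\tau_v-j_v(n)$ of $\sum_zh(\eta_{vz})$.

By Assertion 3, replacing the initial binomial variables by Poisson variables costs at most $\sum_{v,z}\tau_v\pi(z|v)^2$. For $\bar\omega_\tau$ this equals $n'/M$, which proves that case.

For $\omega_\tau$ the cost is at most $en'/M+ekL$. This follows from (5.13) and the inequality $u\le e\varphi(u,u')$ for $u\ge eu'$.

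It remains to bound

$$\sum_zf(u_{vz})-Mf(u_v)=\sum_zg(u_{vz},u_v).$$

For exceptional $v$ this is at most $2\tau_v$ in modulus. The other $v$ contribute at most $4(1+k)kL=o(tL)$ in total, by (5.1) and (5.13). ∎

**Proposition 5.2.** For fixed $\beta\in\mathbb R$ and $0\le\rho<1$,

$$\log E\exp\{\theta G+\rho L\}\le\theta^2\sigma_N^2/2+o(\ell).$$

**Proof.** Write $\tau$ also for the event that the type is $\tau$. By (5.15) and Lemma 5.4, for every event $\mathcal S$,

$$E(e^{\theta G};\tau\cap\mathcal S)\le e^{-L+o(L+\ell)}E_\tau(e^{\theta S^{\omega_\tau}};\mathcal S).\tag{5.17}$$

By Lemma 5.2(i), the last expectation is at most $e^{Ck\ell}$. So $E(e^{\theta G+\rho L};\tau)\le1$ if $L>k^2\ell$.

If $L\le k^2\ell$, the plan $\omega_\tau$ is flat. Then (5.17), Lemma 5.3 and Lemma 5.2(iii) give

$$E(e^{\theta G+\rho L};\tau\cap\Omega)\le\exp\{\theta^2\sigma_N^2/2+o(\ell)\}.$$

The Cauchy–Schwarz inequality under $P$, with (5.17) applied at $2\theta$, gives

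$$E(e^{\theta G+\rho L};\tau\setminus\Omega)\le e^{Ck^2\ell}P(\Omega^c)^{1/2}\le1.$$

Now sum over the types, using (5.12). ∎

### 5.5. Proofs of the theorems

**Proof of (2.5).** Let $\beta_0=1/(8(1+K))$ and $\theta=\pm\beta_0/t$. By (5.1), (5.14) and (5.16),

$$\theta(R_N-A_N)\le\theta G+L/2+O(1).$$

Proposition 5.2 gives $Ee^{\theta(R_N-A_N)}\le e^{CN/t^2}$ for $t\ge t_0(K)$. For $t<t_0(K)$ the same bound follows from $|R_N-A_N|\le2n$. By convexity, it holds for the modulus of this expectation at all complex $|\theta|\le\beta_0/t$.

By Proposition 5.1, the function $\log Ee^{\theta(R_N-A_N)}$ is analytic in a disc $|\theta|<c/t$. It vanishes at zero, and its real part is at most $CN/t^2$. Carathéodory's coefficient inequality gives

$$|\mathcal C_j(R_N)|/j!\le2CNt^{-2}(t/c)^j.$$

This is (2.5), and Theorem 2.1 is proved. ∎

**Proof of Theorem 2.2.** By Theorem 2.1, the standardized statistic satisfies the condition of Assertion 1 with $\nu=0$ and $\Delta=c\Upsilon_n$. This gives (2.6) and its lower-tail analogue. By (2.4), passing to $A_N$ and $\sigma_N$ shifts $x$ by $O((1+x)/\Upsilon_n)$. This gives (2.7), after decreasing $c$. ∎

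For Theorem 2.3 we need two more lemmas. Now $q$ is fixed, and we put $\sigma^2=\lim\sigma_N^2/N$.

Let $a_n$ be bounded away from zero, with $a_n=o(t)$. Choose a set $\mathcal B\subset\mathcal A^k$ of density $\alpha=|\mathcal B|/M\sim a_n/t^2$, such that no two occurrences of words of $\mathcal B$ can overlap.

Such a set comes from the construction of Gilbert (1960). Put $j=\lceil\frac12\log_qt\rceil$ and take the words $0^j1y1$ of length $k$ in which $y$ has no run of $j$ zeros. Their occurrences cannot overlap. Their density is at least $q^{-j-2}(1-kq^{-j})\ge ct^{-1/2}$, so a subset has the required density.

Let $\Pi$ be the number of occurrences of words of $\mathcal B$ in $X_1\dots X_{n'}$.

**Lemma 5.5.** Fix $u>0$ and $\varepsilon>0$. Then

$$P\{|\Pi-ua_n\ell|<\varepsilon a_n\ell\}\ge\exp\{-a_n\ell(\varphi(u,\lambda)+o(1))\}.\tag{5.18}$$

If $a_n=a$ is constant, then for every real $b$,

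$$P\{|tG/N-b|<\varepsilon,\ |\Pi/\ell-ua|<\varepsilon\}\ge\exp\Big\{-\ell\Big(\frac{b^2}{2\sigma^2}+a\varphi(u,\lambda)+o(1)\Big)\Big\}.\tag{5.19}$$

**Proof.** Let $\tilde P$ be any law under which all conditional probabilities of a letter, given the preceding letters, are $q^{-1}(1+O(k/t))$. Fix a real $y$. Put $m_i=\tilde Ee^{y\Pi_i}$, where $\Pi_i$ counts the occurrences within the first $i$ letters. Since occurrences cannot overlap, uniformly in $i\ge k$,

$$m_i-m_{i-1}=(e^y-1)\alpha(1+o(1))m_{i-k},\qquad e^{-|y|}\le m_{i-k}/m_{i-1}\le e^{|y|}.$$

Thus $m_i/m_{i-1}=1+O(\alpha)$. Hence $m_{i-k}/m_{i-1}=1+O(k\alpha)=1+o(1)$, and

$$\log\tilde Ee^{y\Pi}=a_n\ell\big(\lambda(e^y-1)+o(1)\big).\tag{5.20}$$

Taking $\tilde P=P$ and applying Assertion 5, we get (5.18).

Now let $a_n=a$. Let $\omega^*$ be the flat plan with $r_v=\lfloor\lambda_nM\rfloor$ and uniform $\pi$, and put $S^*=S^{\omega^*}$. Take $\mathcal E$ from Lemma 5.2(ii). By Lemma 5.3, outside a negligible event,

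$$e^{\theta S^*}=\mathcal E\exp\{\ell(\beta^2\sigma^2/2+o(1))\}.$$

On the negligible event, $\mathcal Ee^{y\Pi}\le e^{\theta S^*+y\Pi}$. The integral of the right side over that event is at most $\exp\{Ck\ell-\ell\sqrt t/3\}$, by Hölder's inequality, Lemma 5.2(i) and (5.20). Also, (5.20) applies to $d\tilde P=\mathcal E\,dP$. Hence

$$\ell^{-1}\log Ee^{\theta S^*+y\Pi}\to\beta^2\sigma^2/2+a\lambda(e^y-1).$$

Assertion 5 gives (5.19) with $S^*$ in place of $G$. It remains to show that, for every $\varepsilon>0$,

$$\ell^{-1}\log P\{|G-S^*|>\varepsilon N/t\}\to-\infty.\tag{5.21}$$

Fix $C_0$. By Proposition 5.2, $P\{L>C_0\ell\}\le e^{-C_0\ell/2+o(\ell)}$. On a type with $L\le C_0\ell$, the plan $\bar\omega_\tau$ is flat, and $G=S^{\bar\omega_\tau}+o(N/t)$ by Lemma 5.4.

Apply Lemma 5.2(iii) under $P$ to $\zeta^{\bar\omega_\tau}-\zeta^{\omega^*}$. With Lemma 5.3 this gives, for every $\beta>0$,

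$$P\big(\{|S^{\bar\omega_\tau}-S^*|>\varepsilon N/(2t)\}\cap\Omega\big)\le e^{-\beta\varepsilon\ell/2+o(\ell)}.$$

Sum over the types. Since $\beta$ and $C_0$ are arbitrary, (5.21) follows. ∎

The next lemma shows that a text with a prescribed number of patterns, and with nearly the least possible $L$, has the gain described in Remark 2.1.

**Lemma 5.6.** Fix $u>0$ and $0<\varepsilon<1$. Suppose that

$$|\Pi-ua_n\ell|\le\varepsilon a_n\ell,\qquad L\le(\varphi(u,\lambda)+\varepsilon)a_n\ell.$$

Then for large $n$, with $C=C(u,\lambda)$,

$$M\sum_vg(u_v,\lambda_n)\ge\big(g(u,\lambda)-C\sqrt\varepsilon\big)a_nN/t.$$

**Proof.** Let $\nu_v$ be the number of occurrences of words of $\mathcal B$ in $v$. For uniform $v$, its mean is $(s-k+1)\alpha\sim a_n/t\to0$. Also $P\{\nu_v\ge j\}\le(t\alpha)^j/j!$, because occurrences are disjoint. Hence $P\{\nu_v=1\}\sim a_n/t$, and $E(y^{\nu_v};\nu_v\ge2)=o(a_n/t)$ for every fixed $y>0$.

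Put $y=u/\lambda$, $u_v^*=\lambda_ny^{\nu_v}$ and $\varphi_v=\varphi(u_v,u_v^*)$. Then

$$\varphi_v=\varphi(u_v,\lambda_n)-u_v\nu_v\log y+\lambda_n(y^{\nu_v}-1).$$

Counting occurrences on the circle gives $M\sum_vu_v\nu_v=(s-k+1)(\Pi+O(1))$. By (5.14),

$$\begin{aligned}M\sum_v\varphi_v&\le\frac{a_nN}t\big(\varphi(u,\lambda)+\varepsilon-u\log y+\varepsilon|\log y|+u-\lambda+o(1)\big)\\&\le C\varepsilon\,\frac{a_nN}t.\end{aligned}\tag{5.22}$$

We now use (5.1), the fact that $g(\cdot,\lambda_n)$ is 2-Lipschitz, and the inequality $u_v\le\varphi_v+(e-1)u_v^*$. They give

$$g(u_v,\lambda_n)\ge\begin{cases}-C\varphi_v,&\nu_v=0,\\ g(\lambda_ny,\lambda_n)-2\sqrt\varepsilon-C\varphi_v/\sqrt\varepsilon,&\nu_v=1,\\ -2\varphi_v-C(1+y^{\nu_v}),&\nu_v\ge2.\end{cases}$$

Sum over $v$ and apply (5.22). ∎

**Proof of Theorem 2.3.** Write $x_n\sigma_N=b_nN/t$, so that $b_n=o(t)$. Let $p_n=P\{R_N-A_N>b_nN/t\}$. The claim is equivalent to

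$$-\log p_n\sim\ell\,\mathcal I(b_n),\qquad\mathcal I(b)=\sup_{0\le\beta<\gamma}\big(\beta b-\beta^2\sigma^2/2\big).$$

Passing to subsequences, we may assume that $b_n\to b\in[0,\infty]$. The case $b=0$ follows from (2.7). Let $b>0$.

*Upper bound.* The ratio $g(u,u')/\varphi(u,u')$ extends continuously to $u\ge0$, $u'>0$. It tends to zero as $u\to\infty$, locally uniformly in $u'$. Hence

$$g(u,\lambda_n)\le(1/\gamma+o(1))\,\varphi(u,\lambda_n)\quad\text{uniformly in }u.$$

Take $0\le\beta<\gamma$ and $\beta/\gamma<\rho<1$. By (5.14) and (5.16), $\theta(R_N-A_N)\le\theta G+\rho L+O(1)$. Proposition 5.2 and Markov's inequality give

$$\log p_n\le-\ell\big(\beta b_n-\beta^2\sigma^2/2+o(1)\big).$$

Optimizing over $\beta$ gives the upper bound, both for finite and for infinite $b$.

*Lower bound for $b<\infty$.* Choose $b'>0$, $a>0$ and $u>0$ with $b'+ag(u,\lambda)>b$, and take $a_n=a$. Fix a small $\varepsilon>0$. Then fix $0<\varepsilon'\le\min(\varepsilon,a\varepsilon)$ with $\varepsilon'b'/\sigma^2<a\varepsilon/2$.

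Proposition 5.2 with $\beta=b'/\sigma^2$ bounds the probability of

$$\{tG/N>b'-\varepsilon',\ \ L>(\varphi(u,\lambda)+\varepsilon)a\ell\}$$

by

$$\exp\Big\{-\ell\Big(\frac{b'^2}{2\sigma^2}-\frac{\varepsilon'b'}{\sigma^2}+\rho a(\varphi(u,\lambda)+\varepsilon)+o(1)\Big)\Big\}.$$

For $\rho$ close to 1, this is exponentially smaller than the bound (5.19) taken with $b'$ and $\varepsilon'$. So (5.19) remains true after adding the condition $L\le(\varphi(u,\lambda)+\varepsilon)a\ell$.

On the resulting event, Lemma 5.6 and (5.16) give $R_N-A_N>b_nN/t$, provided $\varepsilon$ is small. Hence

$$\limsup\,(-\ell^{-1}\log p_n)\le\frac{b'^2}{2\sigma^2}+a\varphi(u,\lambda).$$

If $b\le\gamma\sigma^2$, let $a\downarrow0$ and then $b'\downarrow b$. If $b>\gamma\sigma^2$, take $b'=\gamma\sigma^2$, take $u$ nearly attaining the infimum in (2.8), and let $a\downarrow(b-b')/g(u,\lambda)$. In both cases the right side approaches $\mathcal I(b)$.

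*Lower bound for $b=\infty$.* This case occurs only in part (i). Take $u>0$ with $g(u,\lambda)>0$, take $\varepsilon_1>0$, and put $a_n=(1+\varepsilon_1)b_n/g(u,\lambda)\to\infty$.

The events $\{L>(\varphi(u,\lambda)+\varepsilon)a_n\ell\}$ and $\{G<-\varepsilon a_nN/t\}$ have probabilities exponentially smaller than the bound (5.18). For the first, use Proposition 5.2 with $\beta=0$ and $\rho$ close to 1. For the second, use it with $\rho=0$ and a large negative $\beta$.

Remove these two events from the event in (5.18). For small $\varepsilon$, Lemma 5.6 and (5.16) give $R_N-A_N>b_nN/t$ on what remains. Thus

$$-\log p_n\le(1+\varepsilon_1+o(1))\,\frac{\varphi(u,\lambda)}{g(u,\lambda)}\,b_n\ell.$$

Since $\mathcal I(b_n)\sim\gamma b_n$, the theorem follows. ∎

Corollaries 2.1 and 4.1 follow directly from (2.7) and (2.9).

**Proof of Theorem 3.1.** For $-1<d<0$, the function $h_d$ satisfies (2.2) and is strictly convex. So $f''>0$ and $\gamma<\infty$, and part (i) follows from Theorems 2.2 and 2.3.

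Let $d\ge0$ and $\nu=\max(1,d)$, so that $|\Delta h_d(m)|\le C(1+m)^\nu$. Split $\eta_w$ into $t$ binomial sums according to the residue of $i$ modulo $t$. Hölder's inequality gives $Ee^{\eta_w/t}\le C$.

For $j\ge2$, put $m_j=\lceil C_1jt\log N\rceil$. Let $R^{(j)}$ be the statistic with kernel $h_d(\min(m,m_j))$. Then

$$P\{R_N^d\ne R^{(j)}\}\le CN^{1-C_1j}.$$

Both statistics are bounded by $N^{C_2}$, where $C_2$ does not depend on $C_1$. Expressing cumulants through moments, we obtain for large $C_1$

$$|\mathcal C_j(R_N^d)-\mathcal C_j(R^{(j)})|\le2j^jN^{C_2j}P\{R_N^d\ne R^{(j)}\}\le j!.$$

The truncated kernel has increments at most $C(j\log^2N)^\nu$. So (2.5), after rescaling, gives

$$|\mathcal C_j(R_N^d)|\le(j!)^{1+\nu}N(\log N)^{Cj},\qquad j\ge3.$$

Truncation at $m_2$ changes the mean and the variance by $o(1)$. It also changes $A_N$ and $\sigma_N$ by $o(1)$. Indeed, $\sigma_N$ is a seminorm in $h$, bounded by $(3N\,Eh^2(\xi_{\lambda_n}))^{1/2}$, and Poisson tails beyond $\log N$ decrease faster than any power of $N$. Hence (2.4) holds for $R_N^d$ with $\log^CN$ in place of $Ct$.

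Assertion 1 with $\Delta=\sqrt N/\log^CN$ now gives part (ii). ∎

## Appendix

**Assertion 1** (Saulis and Statulevičius (1991), Lemma 2.3). Let $E\varsigma=0$, $E\varsigma^2=1$, and $|\mathcal C_j(\varsigma)|\le(j!)^{1+\nu}\Delta^{-(j-2)}$ for all $j\ge3$, where $\Delta\to\infty$.

If $\nu=0$, then for $0\le x\le c\Delta$,

$$P\{\varsigma>x\}=(1-\Phi(x))\,e^{\mathcal M(x)}\big(1+O((1+x)/\Delta)\big).$$

Here $\mathcal M(x)=\mathcal C_3(\varsigma)x^3/6+\dots$ is the Cramér series, and $|\mathcal M(x)|\le Cx^3/\Delta$.

If $\nu\ge1$, then $P\{\varsigma>x\}\sim1-\Phi(x)$ for $0\le x=o(\Delta^{1/(1+2\nu)})$.

**Assertion 2** (Arratia, Goldstein and Gordon (1989), Theorem 2). Let $(I_i)$ be a finite family of indicators. Suppose that each $I_i$ is independent of the family of indicators outside a set $\mathcal N_i\ni i$. Then the total variation distance between $(I_i)$ and a family of independent Poisson variables with the same means is at most

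$$4\sum_i\Big(\sum_{j\in\mathcal N_i}EI_i\,EI_j+\sum_{j\in\mathcal N_i\setminus\{i\}}EI_iI_j\Big).$$

**Assertion 3** (standard; for the last part see Barbour, Holst and Janson (1992)). Let $F$ have polynomial growth. The $j$-th derivative of $EF(\xi_u)$ is $E\Delta^jF(\xi_u)$, and Parseval's identity for the Charlier polynomials reads

$$Var\,F(\xi_u)=\sum_{j\ge1}\frac{u^j}{j!}\big(E\Delta^jF(\xi_u)\big)^2.$$

If $|\Delta F|\le1$, then $|EF(\mathrm{Bin}(r,p))-EF(\xi_{rp})|\le rp^2$. The total variation distance between $\mathrm{Bin}(r,p)$ and $\xi_u$ is at most $p+|rp-u|$.

**Assertion 4** (see McDiarmid (1989)). A sum $S$ of $m$ martingale differences bounded by $b$ satisfies $Ee^{yS}\le e^{mb^2y^2/2}$. If a function $F$ of $m$ independent variables changes by at most $b$ when one variable is changed, then $P\{|F-EF|>y\}\le2e^{-2y^2/(mb^2)}$.

**Assertion 5** (Gärtner–Ellis; Dembo and Zeitouni (1998), Theorem 2.3.6). Let $Z_n$ be random vectors in $\mathbb R^m$ and let $\ell_n\to\infty$. Suppose that $\ell_n^{-1}\log Ee^{\ell_n\langle y,Z_n\rangle}\to\Lambda(y)$ for all $y$, where $\Lambda$ is finite and differentiable. Then for every $z$ and every open neighbourhood $O$ of $z$,

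$$\liminf\ell_n^{-1}\log P\{Z_n\in O\}\ge-\sup_y\big(\langle y,z\rangle-\Lambda(y)\big).$$
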